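# Perturb, Anneal and Prune: How Gradual Must Architecture Search Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable architecture search trains a mixture of operations and then prunes it to a discrete network. ASAP advanced the hypothesis that this pruning should be gradual. We prove a quantitative form of this hypothesis, assuming that the relaxed model can be trained to near-global optimality under linear prices on its operations.

Let the search space have $n$ edges with $N$ operations each. Let $\gamma$ be a known bound on the training error plus the largest relaxation gap of a subproblem. For every continuous loss, a randomized search with exponential annealing and a fixed pruning threshold ends within $O(\gamma\log(nN))$ of the relaxed optimum after $O(\log(nN))$ trainings, both in expectation.

We prove matching oracle lower bounds for $N=2$ and polynomially many queries. With $R$ adaptive rounds, for $R$ up to a small constant times $\log n/\log\log n$, the best worst-case factor over continuous losses is $n^{\Theta(1/R)}$. With unrestricted adaptivity it is $\Theta(\log n)$, even for convex losses. Deterministic searches cannot do better than $\Omega(\sqrt{n/\log n})$.

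## 1. Introduction

Differentiable architecture search replaces the choice of an operation on each edge of a network by a weighted mixture [2]. The mixture can be trained by gradient descent, but the final network must be discrete, and much accuracy can be lost in the conversion [3, 4].

Noy et al. [1] attributed this loss to pruning everything at once. Their method, ASAP, lowers a temperature and removes weak operations during the search. Its guarantee concerns a single edge with gradients that are independent through time, and says that the operation with the largest expected architecture weight survives. It does not bound the loss of the final network. It also does not cover the exponential schedule and fixed threshold used in practice.

In this paper we ask how much loss discretization must cost, and how this cost depends on how gradually it is done. Some loss is unavoidable, since a mixture may be better than every discrete network. We measure this part by the *hereditary relaxation gap* $G(f)$ of the loss $f$, which is the largest relaxation gap of a subproblem (Definition 1). To separate discretization from training, we treat near-global training of the relaxed model as a subroutine. For convex losses, stochastic gradient descent implements it.

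Our search charges each operation a random price that grows as the temperature falls. Each round raises a potential, the loss plus an entropy divided by the temperature, by only $O(G(f))$ plus the order of the training error. The entropy therefore falls geometrically while the loss grows linearly. No convexity, smoothness or independence between edges is needed.

We then show that no search using the same queries does substantially better. Table 1 summarizes the results. In particular, one-shot discretization loses a polynomial factor in the worst case, whatever rule it uses, and a polylogarithmic factor requires $\Omega(\log n/\log\log n)$ rounds.

| Search | Best worst-case excess loss | Hard losses |
|---|---|---|
| $R\le c\log n/\log\log n$ rounds | $n^{\Theta(1/R)}$ | non-convex |
| At least $\log n$ rounds | $\Theta(\log n)$ | convex |
| Deterministic, any number of rounds | $\Omega(\sqrt{n/\log n})$ | convex |

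*Table 1. Excess loss that can be guaranteed with probability $4/5$ when $G(f)\le1$ and $N=2$, using polynomially many exact evaluation and training queries. Here $c>0$ is a small absolute constant.*

## 2. Related Work

**Architecture search and pruning.** DARTS [2] keeps the largest weights after training. SNAS [3] anneals a sampling distribution, and ASAP [1] combines annealing with thresholding. Wang et al. [4] showed that large weights need not identify useful operations. Gerlach [5] proved, for logic gate networks, that the largest weights can be a poor choice even at a highly concentrated global optimum. That result concerns one selection rule, whereas our lower bounds concern all algorithms in an oracle model.

**Rounding and discrepancy.** Our benchmark extends the hereditary discrepancy of Lovász, Spencer and Vesztergombi [6]. Bansal [7] gave the first algorithm competitive with it in $\ell_\infty$, and Larsen [8] obtained a factor $O(\sqrt{\log n})$ in $\ell_2$. The closest result is that of Dadush, Nikolov, Talwar and Tomczak-Jaegermann [9], who obtained $O(\log n)$ in every norm by analyzing Rothvoss's algorithm [10]. Their proof uses the geometry of symmetric convex bodies. We obtain the logarithmic factor for arbitrary losses and prove that it is optimal in that setting. Our lower bounds make no claim about norms.

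**Techniques.** Our prices are a randomized form of reweighted $\ell_1$ minimization [12]. Random linear objectives appear in the isolation lemma [13] and in the partial coloring algorithm of Eldan and Singh [11]. One step of our analysis is Maurer's vector contraction argument [14]. Exponential oracle lower bounds for convex integer optimization, without a promise on the gap, are surveyed in [15]. Revealing one hidden level per round follows Nemirovski [16], and our deterministic bound follows the idea of Bárány and Füredi [17].

## 3. Method

We first define the search space and the benchmark. We then give the algorithm and its guarantee, followed by a proof sketch. Full proofs appear in Section 6.

### 3.1. Perturb, Anneal and Prune

There are $n$ edges with $N\ge2$ operations each, and we write $m=nN$. A mixture $p$ assigns a probability vector $p_e$ to every edge $e$. We index its coordinates by $i=(e,o)$ and denote the set of mixtures by $P$. A mixture is *discrete* if every $p_e$ is one-hot.

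The loss is any continuous function $f:P\to\mathbb R$. It may include the fitting of the network weights. Put $f^*=\min_Pf$. The *excess loss* of a discrete architecture $v$ is $f(v)-f^*$.

**Definition 1 (hereditary relaxation gap).** A subproblem is obtained by choosing a set $S$ of edges, freezing the other edges at arbitrary mixtures, and adding a linear price $\langle c,\cdot\rangle$ to $f$. Its gap is its minimum over one-hot choices on $S$, less its minimum over mixtures on $S$. We denote the supremum of these gaps by $G(f)$.

The best discrete architecture has excess loss at most $G(f)$. Excess loss and regret against that architecture therefore differ by at most $G(f)$.

A *rounding of $p$ on $S$* is a random $Y\in P$ that is one-hot on $S$, equals $p$ elsewhere, and satisfies $\mathbb EY=p$. It never selects an operation of weight zero.

**Claim 1.** $G(f)$ is the least number $G$ such that every $p$ has, on every $S$, a rounding with $\mathbb Ef(Y)\le f(p)+G$.

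Two examples indicate the size of this quantity.

- Let $f(p)=\ell(Ap)$, where $A$ has rank $r$ and $\ell$ has a $\Lambda$-Lipschitz gradient. Suppose that changing one operation moves $Ap$ by at most $1$. Then $G(f)\le\Lambda r/2$, regardless of $n$. Indeed, $p$ is an average of points with the same image and the same frozen edges, each having at most $r$ mixed edges in $S$. These edges can then be sampled independently.
- Let $f(x)=\|\sum_i(2x_i-1)a_i\|$ on $[0,1]^n$. Then $G(f)$ lies between the hereditary discrepancy of the vectors $a_i$ and twice that value. The lower bound follows by freezing coordinates at $1/2$. The upper bound follows from the digit-by-digit rounding of [6], with a random sign at each digit.

We access $f$ through a routine $\mathrm{Train}(c,P')$, where $P'$ is the set of mixtures of the surviving operations. It returns $q\in P'$ such that, conditionally on everything preceding the call,
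$$\mathbb E\,[f(q)+\langle c,q\rangle]\le\min_{y\in P'}\,[f(y)+\langle c,y\rangle]+\varepsilon .\tag{1}$$

The *leader* of an edge is its heaviest operation, with ties broken in a fixed way.

> **Algorithm 1: Perturb, Anneal and Prune**
>
> **Input:** temperature $T_0>0$, decay $\beta\in(0,1)$, threshold $\theta=1/(2m)$.
>
> **Init:** $p_0\leftarrow\mathrm{Train}(0,P)$.
>
> **For** $t=1,2,\dots$:
> 1. Set $T_t=T_0\beta^t$.
> 2. Prune every surviving operation $i$ with $p_{t-1,i}<\theta$. Let $P_t$ be the set of mixtures of the survivors.
> 3. If $P_t$ is a single point, return it.
> 4. Let $I_t$ be the set of survivors that are not leaders in $p_{t-1}$. Draw independent $\xi_i$ uniformly from $[-1,1]$. Set $c_{t,i}=(2+\xi_i)/(T_t\sqrt{p_{t-1,i}})$ for $i\in I_t$, and $c_{t,i}=0$ otherwise.
> 5. $p_t\leftarrow\mathrm{Train}(c_t,P_t)$.

A leader has weight at least $1/N>\theta$, so no edge loses all its operations. The warm-up, schedule, fixed threshold and stopping rule follow ASAP. The differences are that the temperature acts through random prices and that each round is a full training.

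### 3.2. Annealing schedule and number of trainings

Let $K$ be the round in which Algorithm 1 returns. It is also the number of trainings.

**Theorem 2.** Let $f$ be continuous, let Train satisfy (1), and let $\gamma>0$ satisfy $\gamma\ge G(f)+\varepsilon$. If $T_0\ge m/\gamma$, the output $v$ of Algorithm 1 satisfies
$$\mathbb Ef(v)-f^*\le C_\beta\,\gamma\ln(\gamma T_0),\qquad \mathbb EK\le C_\beta\ln(\gamma T_0),$$
where $C_\beta$ depends only on $\beta$. For $T_0=m/\gamma$ and fixed $\beta$, the bounds are $O(\gamma\log m)$ and $O(\log m)$.

Faster cooling trades accuracy for fewer trainings.

**Corollary 3.** Under the same assumptions, let $R\ge5$, $T_0=m/\gamma$ and $\beta=(4000Rm^{3/2})^{-1/(R-4)}$. With probability at least $4/5$, Algorithm 1 returns within $R$ trainings, with excess loss
$$O\big(R\,m^{6/(R-4)}\,\gamma\big).$$

With fewer than five trainings, one can train once and sample the edges independently. Applying Claim 1 to one edge at a time bounds the expected excess loss of this rule by $n\gamma$.

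For convex losses, the training assumption can be removed.

**Corollary 4.** Let $f$ be convex, with unbiased stochastic subgradients whose entries are bounded by $\Lambda$. Given $\gamma>0$ with $\gamma\ge2G(f)$, one can find a discrete architecture of excess loss $O(\gamma\log m)$, with probability at least $4/5$, in $\mathrm{poly}(m,\Lambda/\gamma)$ stochastic gradient steps.

### 3.3. Theoretical Analysis

We measure how undecided a mixture is by an entropy $\Psi$, and follow a potential $F_t$:
$$\Psi(p)=\sum_{i\text{ not a leader in }p}\sqrt{p_i},\qquad F_t=f(p_t)-f^*+\frac{4\Psi(p_t)}{T_{t+1}} .$$

The proof has two steps. The first says that a model trained under random prices is nearly discrete.

**Lemma 1.** Fix a set $P'$ of mixtures of surviving operations, and numbers $\sigma_i\ge0$. Let $c_i=\sigma_i(2+\xi_i)$ with $\xi$ uniform on $[-1,1]^m$. Put $a_i=\sqrt{1-\xi_i^2}$ and $q=\mathrm{Train}(c,P')$. For every $s\in(0,1]$,
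$$\mathbb E\sum_ia_i\sigma_i\,q_i(1-q_i)\le\pi\Big(\frac\gamma s+s\,\mathbb E\langle c,q\rangle\Big).$$

To see why, perturb the prices slightly without changing their distribution. The expected optimum stays the same. If $q$ had many undecided edges, we could exploit the perturbation by choosing which of them to round. The gain would be of order $s$, against a cost of $\gamma$ and a drift of order $s^2$.

The second step bounds the growth of the potential. Let $\delta_t$ be the total weight in $p_{t-1}$ of the operations pruned in round $t$, and put $\kappa=400\gamma/\beta^4$. In the last round set $c_K=0$ and $p_K=v$.

**Lemma 2.** In every round $t\le K$, conditionally on the earlier rounds,
$$\mathbb EF_t\le\frac{F_{t-1}+\kappa}{1-\delta_t}.$$

Each operation is pruned at most once, so $\sum_t\delta_t\le1/2$. The potential thus grows at most linearly, which forces $\Psi$ to fall with the temperature until only the leaders survive.

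## 4. Other Search Methods

We now compare Algorithm 1 with all other searches. Throughout this section $N=2$, and we identify $P$ with $[0,1]^n$.

An *evaluation query* returns the value of $f$ and a subgradient at a point, in Clarke's sense if $f$ is not convex. A *training query* returns an exact global minimizer of $f+\langle c,\cdot\rangle$ on a chosen face of the cube. When several answers are valid, the oracle may choose among them. Computation between queries is unrestricted.

### 4.1. Searches with few rounds

An *$R$-round search* submits $R$ batches of queries, each depending on the earlier answers, and then outputs a vertex.

**Theorem 5.** Let $R,Q\ge1$, and suppose that $h=\lfloor n^{1/(5R+10)}\rfloor$ is at least $\max\{20,\ln(nQ)\}$. For every randomized $R$-round search with at most $Q$ queries per round, there are a Lipschitz loss with $G(f)\le1$ and a valid oracle such that, with probability at least $0.99$, the excess loss is at least
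$$\frac{h}{24(R+1)} .$$

Together with Section 3.2, this gives the first row of Table 1.

The hard loss is non-convex and has $R+1$ hidden levels. Each level vanishes at mixtures that are sufficiently undecided. Low prices leave the minimizer too undecided to reveal the deeper levels. High prices confine it to a region where the next level cannot be satisfied. Each round therefore reveals at most one level.

### 4.2. Searches with many rounds

Here we allow stronger training queries. They may minimize $f+r$ for any proper lower semicontinuous convex $r:[0,1]^n\to\mathbb R\cup\{\infty\}$.

**Theorem 6.** Consider a search that makes at most $Q\ge1$ adaptive queries, and put $M=Q(n+1)+1$. In each case below, there are a convex Lipschitz loss with $G(f)\le1$ and a valid oracle for which the stated bound holds.

(a) If the search is randomized, then with probability at least $1-1/M$ its excess loss is at least
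$$\frac15\ln\Big(1+\frac{n}{2\lceil32\ln M\rceil}\Big).$$

(b) If the search is deterministic, its excess loss is at least $\sqrt{n/(2\ln M)}$.

Part (a) shows that the logarithm in Theorem 2 remains necessary even with $\exp(n^{0.99})$ queries. Part (b) shows that randomness is necessary. It applies, for example, to polynomially many steps of ASAP with exact subgradients, under any deterministic schedule and threshold.

## 5. Conclusion

Given near-global training of the relaxed model, annealing with random prices discretizes every continuous loss at a logarithmic multiple of its hereditary relaxation gap and training error. This factor is optimal in the oracle model, and approaching it requires a nearly logarithmic number of rounds.

We leave open the constant in the exponent of $n^{\Theta(1/R)}$, and whether the lower bound on rounds holds for convex losses. Our upper bound also does not cover training that reaches only a poor local minimum.

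## 6. Supplementary Material

### 6.1. Proof of Theorem 2 and its corollaries

**Proof of Claim 1.** Fix $p$ and $S$. Let $y$ range over the finitely many points that are one-hot on $S$ and equal $p$ elsewhere. Minimizing $\mathbb Ef(Y)$ over roundings is a feasible linear program. By duality,
$$\min_Y\mathbb Ef(Y)-f(p)=\sup_c\Big(\min_y[f(y)+\langle c,y\rangle]-[f(p)+\langle c,p\rangle]\Big).$$
The supremum of the right side over $p$ and $S$ is $G(f)$. ∎

**Proof of Lemma 1.** Write
$$\Phi(\xi)=\min_{y\in P'}\Big[f(y)+\sum_i\sigma_i(2+\xi_i)y_i\Big].$$
Let the $\eta_i$ be cosines of independent uniform angles, independent of $(\xi,q)$, and set
$$\xi_i'=\sqrt{1-s^2}\,\xi_i+s\,a_i\eta_i .$$
Then $\xi'$ has the same law as $\xi$. Indeed, $\xi_i$ is distributed as the height of a uniform point on the unit sphere in $\mathbb R^3$. Moving that point through the angle $\arcsin s$ in a uniform direction keeps it uniform, and its new height is $\xi_i'$.

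Condition on $(\xi,q)$, and define
$$g(y)=f(y)+\sum_i\sigma_i\big(2+\sqrt{1-s^2}\,\xi_i\big)y_i,\qquad z_i(y)=s\,a_i\sigma_i(y_i-q_i).$$
Since $\mathbb E\eta=0$, we have $\mathbb E_\eta\Phi(\xi')=\mathbb E_\eta\min_y[g(y)+\langle\eta,z(y)\rangle]$.

For $z\in\mathbb R^N$ put $\|z\|=\mathbb E|\langle\eta_e,z\rangle|$. This is a norm, and Jensen's inequality gives $\|z\|\ge\frac2\pi\max_o|z_o|$. A symmetric variable $X$ satisfies $\mathbb E|b+X|\ge\mathbb E|X|$ for every constant $b$. Hence, for any continuous $H$, any edge $e$ and any $y,y'\in P'$,
$$\begin{aligned}
\mathbb E\min_x\,[H(x)+\langle\eta_e,z_e(x)\rangle]
&\le\tfrac12\big(H(y)+H(y')\big)-\tfrac12\mathbb E\big|H(y)-H(y')+\langle\eta_e,z_e(y)-z_e(y')\rangle\big|\\
&\le\tfrac12\big(H(y)+H(y')\big)-\tfrac12\|z_e(y)-z_e(y')\|\\
&\le\tfrac12\big(H(y)-\|z_e(y)\|\big)+\tfrac12\big(H(y')+\|z_e(y')\|\big).
\end{aligned}$$
This is the contraction step of [14]. Minimize over $y,y'$ and apply it to each edge in turn. With independent uniform signs $\chi_e$, we get
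$$\mathbb E_\eta\Phi(\xi')\le\mathbb E_\chi\min_y\Big[g(y)+\sum_e\chi_e\|z_e(y)\|\Big].$$

Given $\chi$, let $Y$ be the rounding of $q$ on $S=\{e:\chi_e=-1\}$ supplied by Claim 1. It lies in $P'$ and satisfies $\mathbb Eg(Y)\le g(q)+G(f)$. Outside $S$ we have $z_e(Y)=0$. On an edge $e\in S$, operation $o$ is selected with probability $q_{eo}$, so
$$\mathbb E\|z_e(Y)\|\ge\frac{2s}\pi\sum_oa_{eo}\sigma_{eo}\,q_{eo}(1-q_{eo}).$$
Each edge belongs to $S$ with probability $1/2$. Therefore
$$\mathbb E_\eta\Phi(\xi')\le g(q)+G(f)-\frac s\pi\sum_ia_i\sigma_iq_i(1-q_i).$$

Since $1-\sqrt{1-s^2}\le s^2$ and $\sigma_i\le c_i$, we have $g(q)\le f(q)+(1+s^2)\langle c,q\rangle$. Take expectations, apply (1), and cancel $\mathbb E\Phi(\xi')=\mathbb E\Phi(\xi)$. ∎

**Proof of Lemma 2.** Condition on the earlier rounds. Write $p=p_{t-1}$, $q=p_t$, $u=\Psi(p)/T_t$ and $r=\mathbb E\langle c_t,q\rangle$.

*The loss.* The function $g=f-f^*+\langle c_t,\cdot\rangle$ is nonnegative on $P$. The rounding of $p$ on all edges from Claim 1 lies in $P_t$ with probability at least $1-\delta_t$. Hence
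$$(1-\delta_t)\min_{P_t}g\le g(p)+G(f).$$
Since $\mathbb E\langle c_t,p\rangle\le2u$, condition (1) gives
$$\mathbb Ef(q)-f^*+r\le\frac{f(p)-f^*+2u+\gamma}{1-\delta_t}.\tag{2}$$

*The entropy.* We claim that
$$\Psi(q)\le\sum_{i\in I_t}\sqrt{2q_i(1-q_i)}.$$
A non-leader $i$ of $q$ has $q_i\le1/2$, so $q_i\le2q_i(1-q_i)$. Outside $I_t$, only a former leader $\ell$ can contribute. If it has been overtaken by $i\in I_t$, then $q_\ell\le\min(q_i,1-q_i)\le2q_i(1-q_i)$. The term of the new leader $i$ is otherwise unused, which proves the claim.

Let $B$ be the left side of Lemma 1, with $\sigma_i=1/(T_t\sqrt{p_i})$ on $I_t$ and $\sigma_i=0$ elsewhere. By Cauchy–Schwarz and $\mathbb E[1/a_i]=\pi/2$,
$$\frac{\mathbb E\Psi(q)}{T_t}\le\Big(B\cdot\mathbb E\sum_{i\in I_t}\frac{2\sqrt{p_i}}{a_iT_t}\Big)^{1/2}\le\sqrt{\pi uB}.$$
Now use the inequality of arithmetic and geometric means, followed by Lemma 1 with $s=\beta^2/(2\pi^2)$:
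$$\frac{4\,\mathbb E\Psi(q)}{T_{t+1}}\le2u+\frac{2\pi B}{\beta^2}\le2u+r+\frac{4\pi^4\gamma}{\beta^4}.\tag{3}$$
Adding (2) and (3) cancels $r$. The lemma follows from $F_{t-1}=f(p)-f^*+4u$ and $1+4\pi^4<400$. ∎

**Proof of Theorem 2.** Since $\Psi\le m$, we have $\mathbb EF_0\le\varepsilon+4\gamma/\beta\le\kappa$.

Put $w_t=\prod_{j\le t}(1-\delta_j)$. It is determined before round $t$, and $1\ge w_t\ge1-m\theta=1/2$. By Lemma 2, each round raises $w_tF_t$ by at most $\kappa$ in conditional expectation. Thus
$$\mathbb EF_{\min(t,K)}\le2\kappa\big(1+\mathbb E\min(t,K)\big).\tag{4}$$

If $K>j\ge1$, some non-leader of $p_{j-1}$ has weight at least $\theta$, so $F_{j-1}\ge4\sqrt\theta/T_j$. Markov's inequality, (4) and $m\le\gamma T_0$ give
$$\mathbb P\{K>j\}\le\frac{2\kappa j\,T_j}{4\sqrt\theta}\le400\,j\,\beta^{j-4}(\gamma T_0)^{3/2}.\tag{5}$$
Summing the minimum of this bound and $1$ gives $\mathbb EK=O_\beta(\ln(\gamma T_0))$.

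Finally, $F_K=f(v)-f^*$. Fatou's lemma applied to (4) gives $\mathbb EF_K\le2\kappa(1+\mathbb EK)$. ∎

**Proof of Corollary 3.** By (5), $\mathbb P\{K>R\}\le1/10$. By (4), $F_{\min(R,K)}\le20\kappa(R+1)$ with probability at least $9/10$. The choice of $\beta$ gives $\kappa=O(\gamma m^{6/(R-4)})$. ∎

**Proof of Corollary 4.** Use Corollary 3 with $R=4+\lceil\ln m\rceil$ and $\varepsilon=\gamma/2$, stopping after at most $R$ trainings. All prices are at most $3\sqrt{2m}/T_R=\gamma m^{O(1)}$.

On a convex set of diameter $\Delta$, with stochastic subgradients of norm at most $\Gamma$, averaged projected stochastic gradient descent has expected error at most $\Delta\Gamma/\sqrt k$ after $k$ steps [18]. Here $\Delta\le\sqrt{2n}$ and $\Gamma\le\sqrt m\,(\Lambda+\gamma m^{O(1)})$. Polynomially many steps therefore give (1). ∎

### 6.2. Proof of Theorem 5

We first build a loss that is easy to round and vanishes at undecided points. For $x$ in a cube of any dimension and a phase $\omega$, define
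$$V(x)=\sum_ix_i(1-x_i),\qquad\varphi_\omega(x)=\Big|\cos\Big(\omega+\frac1h\sum_ix_i\Big)\Big|\,e^{-V(x)/(3h^2)},$$
and put $\varphi_\omega^+=\max\{\varphi_\omega-1/h,\,0\}$.

**Lemma 3.** For $h\ge20$, the function $\varphi^+_\omega$ is $(2/h)$-Lipschitz in $\ell_1$, vanishes when $V\ge h^3$, and satisfies $G(\varphi_\omega^+)\le4/h$.

**Proof.** The first two assertions follow from $1/h+1/(3h^2)\le2/h$ and $e^{-h/3}<1/h$.

For the third, fix $p$ and $S$. Let $\psi$ denote the current argument of the cosine. While $|\cos\psi|>1/h$, round the coordinates of $S$ independently, one at a time in a fixed order.

One step adds a centered variable $\zeta$ with $|\zeta|\le1$ and variance $w=p_i(1-p_i)$. It lowers $V$ to $V'=V-w$ and cannot change the sign of the cosine. Taylor's formula gives
$$\mathbb E\cos(\zeta/h)\le e^{-w/(3h^2)},\qquad|\mathbb E\sin(\zeta/h)|\le\frac w{6h^3}.$$
By the addition formula, the step raises $\mathbb E\varphi_\omega$ by at most $\frac{w}{6h^3}e^{-V'/(3h^2)}$. Since $w\le1/4$, these increases sum to at most
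$$\frac{e^{1/12}}{6h^3}\int_0^\infty e^{-u/(3h^2)}\,du\le\frac1h .$$

If $|\cos\psi|\le1/h$ at some stage, list the remaining coordinates of $S$ as $p_1,p_2,\dots$. Round them together by
$$Y_j=\lfloor U+p_1+\dots+p_j\rfloor-\lfloor U+p_1+\dots+p_{j-1}\rfloor,$$
with $U$ uniform on $[0,1)$. This preserves their means and changes their sum by less than $1$, so $\varphi_\omega(Y)\le2/h$.

Altogether $\mathbb E\varphi_\omega(Y)\le\varphi_\omega(p)+3/h$. Passing to $\varphi^+_\omega$ costs at most $1/h$ more. ∎

**The hard loss.** Put $J=R+1$. For $0\le k\le J$ let
$$L_k=h^{5(J+1-k)},\qquad d_k=\frac{L_k}{2h}.$$
Then $L_0\le n$ and $L_J=h^5$. Also $J\le(\ln n)/5\le h/5$.

Independently for each level $k=1,\dots,J$, assign every coordinate independently to one of $L_k$ uniformly random buckets. Give every bucket $A$ an independent uniform phase $\omega_A$. With $D(x)=\sum_i\min(x_i,1-x_i)$, define
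$$f_k(x)=\frac1{L_k}\sum_{A\text{ at level }k}\varphi^+_{\omega_A}(x_A),\qquad\rho(x)=\frac1h\sum_{k=1}^J\max\Big\{1-\frac{D(x)}{d_k},\,0\Big\},$$
$$f^{(t)}=\rho+\min\Big\{\frac14,\ \sum_{k\le t}f_k\Big\},\qquad f=f^{(J)}.$$
Each $f_k$ is $2/(hL_k)$-Lipschitz in $\ell_1$, and $0\le f^{(t)}\le f\le1$.

**Lemma 4.** For every choice of buckets and phases, $G(f)\le6J/h$.

**Proof.** Fix $p$ and $S$, and give coordinate $i$ the weight $p_i(1-p_i)$. We choose disjoint subsets $S_J,S_{J-1},\dots,S_1$ of $S$, in this order.

In each bucket of level $k$, consider the elements of $S$ not yet chosen. If their total weight is at most $h^3$, put them all in $S_k$. Otherwise put in a subset of weight between $h^3$ and $h^3+1$, and call the bucket *full*. Let $S_0$ be what remains at the end.

Round $S_0$ independently. Then round $S_1,\dots,S_J$ in this order, applying Lemma 3 to $S_k$ within each bucket of level $k$. The result $Y$ is a rounding of $p$ on $S$.

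Just before $S_k$ is rounded, each full bucket of level $k$ has $V\ge h^3$ and contributes zero. The other buckets of that level are untouched. So $f_k$ is then at most $f_k(p)$, and rounding $S_k$ adds at most $4/h$ in expectation.

The later roundings move the point by an expected $\ell_1$ distance of at most
$$2(h^3+1)\sum_{j>k}L_j\le L_k/2,$$
which adds at most $1/h$. Hence $\mathbb E\sum_kf_k(Y)\le\sum_kf_k(p)+5J/h$. By Jensen's inequality, truncation at $1/4$ preserves this bound. Finally, $0\le\rho\le J/h$. ∎

**Lemma 5.** Each of the following holds with probability at least $1-ne^{-h^4/32}$.

(i) Let $1\le t\le J$, and let $v$ be a vertex independent of level $t$. Then $f=\rho+1/4$ at all points within $\ell_1$ distance $2L_t$ of $v$.

(ii) Let $0\le t<J$, and let $x$ be independent of the levels $k>t$, with $D(x)\ge d_t$. Then $f=f^{(t)}$ in a neighborhood of $x$.

**Proof.** (i) The values $\varphi_{\omega_A}(v_A)$ at level $t$ are independent, lie in $[0,1]$, and have mean $2/\pi$. By Hoeffding's inequality their average exceeds $1/2$, except with probability at most $e^{-L_t/32}$. In that case $f_t\ge1/2-1/h-4/h\ge1/4$ on the whole ball.

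(ii) For a bucket $A$ at a level $k>t$, the quantity $V(x_A)$ is a sum of independent terms in $[0,1]$. Its mean is at least $D(x)/(2L_k)\ge h^4/4$. By the Chernoff bound it is at least $h^4/8>h^3$, except with probability at most $e^{-h^4/32}$. There are at most $n$ such buckets. ∎

**Proof of Theorem 5.** Fix the random bits of the search. We simulate it with reference answers that, in round $t$, depend only on levels $1,\dots,t$. Its queries in round $t$ then depend only on levels $1,\dots,t-1$. We check that each reference answer is valid for $f$ unless one application of Lemma 5 fails.

*Evaluation at $x$.* If $D(x)\ge d_t$, answer according to $f^{(t)}$ and apply (ii). Otherwise answer according to $\rho+1/4$, and apply (i) to a vertex nearest to $x$.

*Training.* Up to a constant, the price has the form $c(x)=\sum_ic_i|x_i-v_i|$ for a vertex $v$ and numbers $c_i\in[0,\infty]$. Infinite values encode the face. Call coordinate $i$ *cheap* if $c_i\le1/L_t$.

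Suppose first that fewer than $L_t$ coordinates are cheap. Answer with a minimizer of $\rho+c$. Comparison with $v$ shows that all minimizers of $f+c$ and of $\rho+c$ satisfy $c(x)\le1$. Every such point has $\|x-v\|_1\le2L_t$. The answer is therefore valid by (i).

Suppose next that at least $L_t$ coordinates are cheap. Answer with a minimizer $x$ of $f^{(t)}+c$. We claim that $D(x)\ge d_t$. Otherwise some cheap coordinate differs from $1/2$. Moving it toward $1/2$ lowers $\rho$ at rate at least $1/(hd_t)=2/L_t$. It raises the other terms at rate at most
$$\frac1{L_t}+\sum_{k\le t}\frac2{hL_k}<\frac2{L_t},$$
which contradicts minimality. Now (ii) gives $f(x)=f^{(t)}(x)$. Since $f\ge f^{(t)}$ everywhere, $x$ also minimizes $f+c$.

*The output.* The simulated output is independent of level $J$, so its loss is at least $1/4$ by (i). The center of the cube has loss $0$, by (ii) with $t=0$. The total probability of failure is at most
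$$(RQ+2)\,ne^{-h^4/32}\le3e^{2h-h^4/32}<0.01 .$$

Let the oracle return the reference answer whenever it is valid. By averaging, some choice of buckets and phases gives excess loss at least $1/4$ with probability at least $0.99$ over the search's random bits. Multiplying $f$ by $h/(6J)$ and applying Lemma 4 completes the proof. ∎

### 6.3. Proof of Theorem 6

Let $\phi$ be convex, decreasing and continuously differentiable on $[0,n]$. For a nonempty $Z\subseteq\{0,1\}^n$, put
$$D_Z(x)=\min_{z\in Z}\|x-z\|_1,\qquad f_Z(x)=\phi(D_Z(x))=\max_{z\in Z}\phi(\|x-z\|_1).$$
The distance to a vertex is affine on the cube, so $f_Z$ is convex and Lipschitz. Its value is $\phi(0)$ on $Z$ and $\phi(n/2)$ at the center.

**Lemma 6.** For every deterministic search with at most $Q$ queries, there is a set $W$ of at most $M$ vertices with the following property. For every $Z\supseteq W$, the search has excess loss at least $\phi(0)-\phi(n/2)$ on $f_Z$, under a valid oracle that does not depend on the search.

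**Proof.** Write $\bar f=f_{\{0,1\}^n}$. To each query we attach a reference answer and at most $n+1$ vertices, so that the answer is valid whenever $Z$ contains those vertices.

For an evaluation at $x$, attach a nearest vertex $z$. Answer with the value and gradient of $\phi(\|\cdot-z\|_1)$.

For a training query $r$, answer with a minimizer $x^*$ of $\bar f+r$, and let $\mu$ be the minimum. The convex sets
$$\{x\in[0,1]^n:\phi(\|x-z\|_1)+r(x)<\mu\},\qquad z\in\{0,1\}^n,$$
have empty intersection. By Helly's theorem, so do some $n+1$ of them. Attach the corresponding vertices. If $Z$ contains them, then $f_Z+r\ge\mu$ everywhere. Since $f_Z\le\bar f$, equality holds at $x^*$.

Run the search on the reference answers, and let $W$ consist of all attached vertices and the output. Let the oracle return the reference answer whenever it is valid. For $Z\supseteq W$, the run is unchanged and its output lies in $Z$. ∎

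**Proof of part (b).** Take $\phi(d)=-d/\lambda$ with $\lambda=\sqrt{(n\ln M)/2}$, and take $Z=W$. Round any $p$ independently on any $S$. For each $z$, the variable $\|p-z\|_1-\|Y-z\|_1$ is a sum of at most $n$ independent centered terms, each with range at most $1$. Hoeffding's lemma bounds the expected maximum of $M$ such variables by $\lambda$. Hence $G(f_Z)\le1$. By Lemma 6 the excess loss is at least $n/(2\lambda)=\sqrt{n/(2\ln M)}$. ∎

For part (a) we need a set that contains almost every vertex, although every large face of the cube has points far from it. Put $b=\lceil32\ln M\rceil$ and $\phi(d)=-\frac15\ln(b+d)$.

**Lemma 7.** There is a set $Z$ that misses at most a fraction $M^{-2}$ of the vertices and satisfies $G(f_Z)\le1$.

**Proof.** *Construction.* For each integer $k$ with $b\le k\le n$, we choose $n+1$ partitions of the coordinates into $k$ possibly empty buckets. We require that for every set $H$ of at least $6k$ coordinates, one of these partitions has at most $k/8$ buckets containing fewer than two elements of $H$.

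Such partitions exist. In a random partition, a given bucket has fewer than two elements of $H$ with probability at most $e^{-6}+6e^{-5}<1/16$. By Markov's inequality, the partition fails for $H$ with probability at most $1/2$. With $n+1$ independent partitions, a union bound over the $2^n$ sets $H$ applies.

For a vertex $z$, call a bucket *even* if its coordinates in $z$ have an even sum. Let $Z$ consist of the vertices that have more than $k/4$ even buckets in every chosen partition into $k$ buckets, for every $k$.

For a uniform vertex, the nonempty buckets have independent uniform parities, and the empty ones are even. By Hoeffding's inequality, the fraction of vertices outside $Z$ is at most $n(n+1)e^{-b/8}\le M^{-2}$.

*Rounding.* Fix $p$ and $S$. Let $v$ be a vertex nearest to $p$, and put $\mu=\sum_{i\in S}|p_i-v_i|$. Form $H\subseteq S$ by including each $i$ independently with probability $2|p_i-v_i|$. Draw a vertex $y$ that agrees with $v$ outside $H$, as follows.

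- If $|H|<6b$, choose its bits on $H$ uniformly.
- Otherwise put $k=\lfloor|H|/6\rfloor$, and take a partition into $k$ buckets that works for $H$. Choose the bits on $H$ uniformly, subject to every bucket with at least two elements of $H$ being odd.

Given $H$, each bit on $H$ is uniform in both cases. Let $Y$ equal $y$ on $S$ and $p$ elsewhere. Then $Y$ is a rounding of $p$ on $S$, and $\|Y-p\|_1\le\mu+|H|$.

*Cost.* In the second case $y$ has at most $k/8$ even buckets, so its Hamming distance from $Z$ is at least $k/8$. Since $y$ is a vertex nearest to $Y$, we get $D_Z(Y)\ge k/16$. In both cases, therefore,
$$|H|+1\le96\,\big(b+D_Z(Y)\big).$$
The triangle inequality now gives
$$\frac{b+D_Z(p)}{b+D_Z(Y)}\le1+96\,\frac{\mu+|H|}{|H|+1}\le97+\frac{96\mu}{|H|+1}.$$
The variable $|H|$ is a sum of independent Bernoulli variables with total mean $2\mu$, so
$$\mu\,\mathbb E\frac1{|H|+1}=\mu\int_0^1\mathbb Eu^{|H|}\,du\le\mu\int_0^1e^{-2\mu(1-u)}\,du\le\frac12 .$$
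By Jensen's inequality, $\mathbb Ef_Z(Y)-f_Z(p)\le\frac15\ln145<1$. ∎

**Proof of part (a).** Translate the set of Lemma 7 by a uniform vertex, modulo $2$. This reflects coordinates of the cube and preserves $G(f_Z)$.

For each setting of the search's random bits, the set $W$ of Lemma 6 is contained in the translate with probability at least $1-M\cdot M^{-2}$. By averaging, some fixed translate contains $W$ with probability at least $1-1/M$ over those bits. On this event the excess loss is at least
$$\phi(0)-\phi(n/2)=\frac15\ln\Big(1+\frac n{2b}\Big).\qquad∎$$
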